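# Model Selection for Bounded Polynomial Regression under Arbitrary Log-Concave Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study regression on $d$ variables with normal errors of known variance. Suppose that the regression function is a polynomial of fixed degree $r$, bounded on a known convex set, and that the design has a log-concave density giving this set probability at least $2/3$. We show that a model selection estimator has risk of order $n^{-1/(r+1)}$, up to $\log n$ and a power of $\log d$. No sparsity, independence or eigenvalue condition is assumed, and the exponent cannot be improved in general. For polynomials bounded on a cube, we determine the minimax rate up to constants over a class of designs that includes all normal laws with means and variances bounded by one. The lasso attains this rate up to a logarithmic factor. Some condition on the design is needed, since with identity covariance alone a bounded quadratic can require order $d$ observations. As an application, bounded functions of fixed interaction order that are Lipschitz in the maximum norm are estimated consistently under every log-concave design on the cube when $\log d=n^{o(1)}$.

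**Keywords and phrases:** Grothendieck inequality; interaction model; lasso; log-concave design; metric entropy; model selection.

## 1. Introduction

Suppose we observe

$$Y_i=f(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$

where the $X_i$ are i.i.d. with an unknown distribution $P$ on $R^d$. The errors are i.i.d. $N(0,\sigma^2)$ and independent of the design, $\sigma>0$ is known, and $n\ge2$. Write $\|\cdot\|_P$ for the norm of $L^2(P)$ and $\|\cdot\|_n$ for its empirical version. Our loss is the average square error $ASE(\hat f)=\|\hat f-f\|_n^2$. Throughout, $L=\log(ed)$.

Models with interactions of low order are a standard response to the curse of dimensionality. Stone (1994) showed that their rates of convergence depend on the interaction order $r$ rather than on $d$. Yang (1999) obtained these rates adaptively from a risk bound for selection among an unrestricted list of linear models. In both papers $d$ is fixed. There are about $d^r$ interactions, so the bounds say little once $d^r$ exceeds $n$. Work on large $d$ therefore usually assumes exact or approximate sparsity, together with an eigenvalue condition or a bound on the design density (e.g., Yuan and Zhou (2016), Bhattacharya, Fan and Mukherjee (2024)).

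In two cases a bound on the range of $f$ is known to replace sparsity. First, a linear function that is bounded on a cube has coefficients in an $\ell_1$ ball. It can be estimated at rate $\sqrt{L/n}$ under every design on the cube (Juditsky and Nemirovski (2000); see also Greenshtein and Ritov (2004)). Second, Eskenazis and Ivanisvili (2022) discovered that a bounded polynomial of degree $r$ can be learned from order $\log d$ examples under the uniform distribution on $\{-1,1\}^d$. The corresponding entropy bounds are in Eskenazis, Ivanisvili and Streck (2023). Other finite alphabets and the dependence on $r$ are studied by Defant et al. (2026), Ivanisvili (2026), and Slote and Volberg (2026).

The results for $r\ge2$ use orthogonal expansions under a product measure, together with the inequality of Bohnenblust and Hille (1931) or the theorem of Dinur et al. (2007). This leaves the question of whether the phenomenon is special to independent variables on a cube.

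We show that it holds for every convex body and every log-concave design that gives the body probability at least $2/3$. A power of $\log d$ observations then suffices for a model with about $d^r$ free coefficients. In this generality there are no preferred coordinates, and we build the list of models from the design points. For the cube we prove more: ordinary variable selection and the lasso work however strongly the variables are correlated.

Section 2 describes the function classes and designs. The models and criteria are given in Sections 3 and 4, and the main results in Section 5. Section 6 treats nonparametric classes. All proofs are in the appendix.

## 2. Function Classes and Designs

Let $K\subset R^d$ be a convex body, that is, a compact convex set with nonempty interior. We choose the origin in $K$. Put $\|h\|_K=\sup_K|h|$ and

$$\mathcal P_r(K,B)=\{h:\ h\text{ is a polynomial of degree at most }r,\ \|h\|_K\le B\}.$$

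Let $Q=[-1,1]^d$. For a symmetric convex body $D$, let $|x|_D$ be the norm with unit ball $D$. For an $s$-linear form $A$, put

$$\|A\|_D=\sup_{y_1,\dots,y_s\in D}|A(y_1,\dots,y_s)|,\qquad \hat A(x)=A(x,\dots,x).$$

If $\Theta=(u_i\cdot u_j)$ is a positive semidefinite matrix, put

$$\|A\|_\Theta=\Big|\sum_{j_1,\dots,j_s}A_{j_1\dots j_s}\,u_{j_1}\otimes\cdots\otimes u_{j_s}\Big|,$$

where $|\cdot|$ is the Euclidean norm. This depends only on $A$ and $\Theta$. A form with $s=0$ is a number. The derivative $\nabla^sh(x)$ is regarded as a symmetric $s$-linear form.

I). *Log-concave designs.* Let $\mathcal L(K)$ consist of all $P$ with a log-concave density and $P(K)\ge2/3$. Examples are the uniform laws on a simplex of proportions, on a set of ordered measurements, or on the set of correlation matrices.

By Chebyshev's inequality, every $h$ with $\|h\|_P\le1$ is bounded by $\sqrt3$ on some set of probability $2/3$. The content of our assumption is that this set is convex and known.

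II). *Designs satisfying a moment inequality.* Let $\mathcal R_r(\kappa)$ consist of all $P$ with finite moments of order $2r$ and mean in $Q$ that have the following property. For some positive semidefinite $\Theta$ with diagonal entries at most $1$,

$$\|h\|_P^2\le\kappa\sum_{s=0}^r\|E\nabla^sh(X)\|_\Theta^2\quad\text{for all polynomials }h\text{ of degree at most }r. \tag{1}$$

Only the diagonal of $\Theta$ is restricted, so its eigenvalues may range from $0$ to $d$.

*Example 1.* Let $X=\mu+UZ$, where $\mu\in Q$ and $U$ is any matrix with rows of length at most $1$. Let $Z$ have any finite number of independent centered components with $EZ_j^{2r}\le M$. Then (1) holds with $\Theta=UU^T$ and $\kappa$ depending only on $r$ and $M$. This covers every normal law with mean in $Q$ and variances at most $1$, and the uniform law on $Q$.

*Example 2.* Suppose that, for some $\psi\ge1$ and all polynomials $h$,

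$$\mathrm{Var}\,h(X)\le\psi^2E\|\nabla h(X)\|_\Theta^2. \tag{2}$$

Then (1) holds with $\kappa=\psi^{2r}$. By Fact 1 in the appendix, every log-concave density on $Q$ belongs to $\mathcal R_r(\kappa)$ with $\kappa=(CL)^r$.

## 3. Models and Complexity Assignments

A list $\Gamma$ consists of linear models $I$ of dimension $m_I$, with complexities $C_I\ge1$ satisfying $\sum_I2^{-C_I}\le1$. We use two lists.

I). *Models built from design points.* Let $D=K-K$. For $1\le k\le n/2$ and $j\le k$, put

$$V_j=X_{2j}-X_{2j-1},\qquad \bar V_j=V_j/|V_j|_D.$$

Map each symmetric $s$-linear form $A$ with $\|A\|_D\le1$ to the array

$$\big(A(\bar V_{j_1},\dots,\bar V_{j_s})\big)_{j_1,\dots,j_s\le k}\in[-1,1]^{k^s}.$$

Divide this cube into $k^{k^s}$ cells of side $2/k$. Fix a dense sequence of such forms, and keep the first term that falls in each cell visited by the sequence. Call the resulting set $\mathcal N_{s,k}$. The array of every symmetric form with $\|A\|_D\le1$ is then within $2/k$, in each entry, of the array of a member of $\mathcal N_{s,k}$.

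The list $\Gamma_1$ contains the models

$$\mathrm{span}\{\hat A_0,\dots,\hat A_r\},\qquad r\ge1,\quad 1\le k\le n/2,\quad A_s\in\mathcal N_{s,k},$$

with $C_I=r+k+\sum_{s=0}^rk^s\log_2k$. It depends only on $K$ and the design points. Data-dependent covers were used for model selection by Lugosi and Nobel (1999). Here the forms are evaluated on all $s$-tuples of the chosen directions, and not only at individual points.

II). *Subset models.* For $r\ge1$ and $J\subset\{1,\dots,d\}$, take all polynomials of degree at most $r$ in the variables of $J$, with

$$C_I=r+|J|+1+\log_2\binom d{|J|}.$$

These models form the list $\Gamma_2$. Both assignments satisfy the summability condition.

## 4. Selection Criteria

I). Let $\hat Y_I$ be the least squares fit of model $I$, and $r_I$ the rank of its design matrix. The criterion of Yang (1999) is

$$ABC(I)=|Y-\hat Y_I|^2+2r_I\sigma^2+\lambda\sigma^2C_I.$$

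We fix $\lambda=5.1$ and write $\hat f_\Gamma$ for the fit of the selected model. Theorem 1 of that paper gives an absolute constant $\xi$ such that, for every $f$,

$$E\big(ASE(\hat f_\Gamma)\mid X_1,\dots,X_n\big)\le\xi\inf_{I\in\Gamma}\Big(\inf_{g\in I}\|f-g\|_n^2+\frac{\sigma^2(m_I+\lambda C_I)}n\Big). \tag{3}$$

Since this bound is conditional, the list may depend on the design points.

II). Let $\phi_1,\dots,\phi_N$ be the monomials of degree at most $r$, and put $g_\theta=\sum_a\theta_a\phi_a$. The lasso (Tibshirani (1996)) with standardized columns, denoted $\hat f_{\rm lasso}$, minimizes

$$\|Y-g_\theta\|_n^2+2\eta\sum_a\|\phi_a\|_n|\theta_a|,\qquad \eta=\sigma\sqrt{2\log(2Nn^2)/n}.$$

For fixed $r$ this is a convex program of size polynomial in $n$ and $d$.

## 5. Main Results

I). *Any convex body.* In the next two theorems, $c$ is an absolute constant and $C_r$ depends only on $r$.

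**Theorem 1.** Let $K$ be a convex body and $P\in\mathcal L(K)$. For all integers $r,k\ge1$, the class $\mathcal P_r(K,B)$ can be covered in $L^2(P)$ by at most $\exp\{(r+1)k^r\log k\}$ balls of squared radius

$$C_rB^2L^{r+c}/k.$$

**Theorem 2.** Let $K$ be a convex body and $P\in\mathcal L(K)$. For every regression function $f$, every $r\ge1$, $B>0$ and $g\in\mathcal P_r(K,B)$,

$$E\,ASE(\hat f_{\Gamma_1})\le2\xi\|f-g\|_P^2+C_r\,\frac{B^2L^{r+c}+\sigma^2\log n}{n^{1/(r+1)}}. \tag{4}$$

Remarks:

1. The estimator does not use $P$, $r$ or $B$. In particular it does not estimate the covariance matrix of the design.

2. For normal designs in $\mathcal L(K)$, both theorems hold with $L$ replaced by $1$. The dimension then disappears from the bounds.

3. The exponent $1/(r+1)$ is optimal by Theorem 5 below. We do not claim that the logarithmic factors are sharp, or that $\hat f_{\Gamma_1}$ can be computed efficiently.

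II). *The cube.* Here bounded polynomials have sparse approximations, whatever the correlations.

**Theorem 3.** Let $P\in\mathcal R_r(\kappa)$, $f\in\mathcal P_r(Q,B)$, and let $k\ge1$ be an integer. There are polynomials $g'$ and $g''$ of degree at most $r$ with

$$\|f-g'\|_P^2\le CB^2/k,\qquad \|f-g''\|_P^2\le CB^2/k,$$

such that $g'$ depends on at most $rk$ variables and the coefficients of $g''$ have $\ell_1$ norm at most $CBk^{(r-1)/2}$. The constant $C$ depends only on $r$ and $\kappa$.

The coefficients of $f$ itself can have $\ell_1$ norm of order $d^{(r-1)/2}$. For independent signs, the statement about $g'$ is a form of the theorem of Dinur et al. (2007), and the statement about $g''$ is the weak form of the Bohnenblust–Hille inequality.

Define

$$\delta_r(n,d)=\min\Big\{1,\ \frac{d^r}n,\ n^{-1/(r+1)}+\sqrt{L/n}\Big\}.$$

**Theorem 4.** Let $r\ge2$ and $P\in\mathcal R_r(\kappa)$. There is a constant $C$, depending only on $r,\kappa,B,\sigma$, for which the following hold.

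1. For every $f$ and every $g\in\mathcal P_r(Q,B)$,
$$E\,ASE(\hat f_{\Gamma_2})\le2\xi\|f-g\|_P^2+C\delta_r(n,d). \tag{5}$$

2. For every $f\in\mathcal P_r(Q,B)$,
$$E\,ASE(\hat f_{\rm lasso})\le C\big(\log(nd)/n\big)^{1/(r+1)}. \tag{6}$$

Remark: For fixed $r$, the constants in Theorems 3 and 4 grow at most as a power of $\kappa$. Hence, up to a power of $L$, (6) holds for every log-concave density on $Q$.

III). *Prediction risk and lower bounds.* For bounded functions, a bound on $ASE$ gives a bound on the error at a new design point.

**Proposition 1.** For every estimator $\hat f$ there is an estimator $\tilde f$, constructed without knowledge of $P$, such that

$$E\|\tilde f-f\|_P^2\le2e^{(1+B/\sigma)^2/2}\,E\,ASE(\hat f)$$

whenever $|f(X)|\le B$ almost surely.

**Theorem 5.** Let $d\ge r\ge2$. The following hold for both $ASE$ and squared $L^2(P)$ loss, with $c'>0$ depending only on $r,B,\sigma$.

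1. If $P$ is uniform on $Q$, the minimax risk over $\mathcal P_r(Q,B)$ is at least $c'\delta_r(n,d)$.

2. If $d$ is a power of $2$, there is a design on $\{-1,1\}^d$ with mean zero and identity covariance for which this minimax risk is at least $c'\min(1,d/n)$.

Thus $\delta_r(n,d)$ is the minimax rate of mean $ASE$ over $\mathcal P_r(Q,B)$ and $\mathcal R_r(\kappa)$, once $\kappa$ is large enough to admit the uniform design. Within this class of designs, arbitrary correlation costs only a constant factor. By the second statement, a well-conditioned covariance matrix is not a sufficient assumption. Unlike the linear case, higher degrees require some further condition on the design.

## 6. Application to Adaptive Nonparametric Estimation

Since (4) and (5) hold for all degrees at once, they apply to functions that are not polynomials. In this section $d=d_n$ may grow with $n$. The conclusions concern uniform consistency, without a rate.

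### 6.1. Full approximation sets

Fix $B$ and a sequence $\Upsilon=(\gamma_r)$ decreasing to zero. Let $\mathcal F(K,\Upsilon,B)$ consist of the functions with $\|f\|_K\le B$ that, for each $r\ge1$, are uniformly within $\gamma_r$ on $K$ of a polynomial of degree at most $r$. These are sup norm versions of the full approximation sets in Yang (1999). By Weierstrass' theorem, one such set contains $\varphi\circ g$ for all $g\in\mathcal P_q(K,1)$, when $q$ and the continuous link function $\varphi$ are fixed.

**Corollary 1.** If $\log L=o(\log n)$, then $E\,ASE(\hat f_{\Gamma_1})\to0$ uniformly over all convex bodies $K$, all log-concave densities on $K$, and all $f\in\mathcal F(K,\Upsilon,B)$.

### 6.2. Interaction models

Let $\mathcal I_q(B)$ consist of the functions on $Q$ that are sums of functions of at most $q$ variables and satisfy

$$|f(x)|\le B,\qquad |f(x)-f(x')|\le B\max_j|x_j-x_j'|.$$

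All $\binom dq$ components may be present.

**Corollary 2.** Fix $q\ge1$, $B>0$ and $\psi\ge1$.

1. If $\log L=o(\log n)$, then $E\,ASE(\hat f_{\Gamma_1})\to0$ uniformly over $\mathcal I_q(B)$ and all log-concave densities on $Q$.

2. If $L=o(n)$, then $E\,ASE(\hat f_{\Gamma_2})\to0$ uniformly over $\mathcal I_q(B)$ and all designs on $Q$ that satisfy (2) for some $\Theta$ with diagonal entries at most $1$. If $L/n\not\to0$, no estimator has this property.

## Appendix: Proofs of the Results

All polynomials have degree at most $r$ unless stated otherwise. Through the proof of Theorem 2, $C$ denotes constants depending only on $r$.

Define the operator $\mathcal Sh(x)=Eh(x+X)$. Since $\mathcal S-I$ lowers the degree and annihilates constants,

$$\mathcal S^{-1}=\sum_{j=0}^r(I-\mathcal S)^j. \tag{7}$$

In particular, $\mathcal S^{-1}h$ and $h$ have the same leading homogeneous part. Since $\mathcal S$ commutes with differentiation,

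$$E\nabla^s(\mathcal S^{-1}h)(X)=\nabla^sh(0),\qquad s\ge0. \tag{8}$$

The images of the monomials under $\mathcal S^{-1}$ are the classical Appell polynomials of $P$.

**Verification of Example 1.** Put $\tilde h(z)=h(\mu+Uz)$, so that $|E\nabla^s\tilde h(Z)|=\|E\nabla^sh(X)\|_\Theta$. With $\mathcal S$ formed from $Z$, Taylor's formula for $\mathcal S\tilde h$ gives

$$\tilde h=\sum_{|\nu|\le r}\frac{E\partial^\nu\tilde h(Z)}{\nu!}\,\mathcal S^{-1}z^\nu.$$

By independence, $\mathcal S^{-1}z^\nu$ is a product of univariate polynomials, one for each $j$ with $\nu_j\ge1$. Each factor has mean zero by (8), and second moment bounded in terms of $r$ and $M$ by (7). Terms whose multi-indices have different supports are therefore orthogonal. At most $2^r$ multi-indices share a support, and (1) follows.

**Verification of Example 2.** Apply (2) to each entry of $(\Theta^{1/2})^{\otimes s}\nabla^sh$ and sum. This gives

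$$E\|\nabla^sh\|_\Theta^2\le\|E\nabla^sh\|_\Theta^2+\psi^2E\|\nabla^{s+1}h\|_\Theta^2.$$

Iterating, as in Adamczak and Wolff (2015), we obtain

$$\|h\|_P^2\le\sum_{s=0}^r\psi^{2s}\|E\nabla^sh(X)\|_\Theta^2. \tag{9}$$

**Lemma 1.** If $0\in K$, then $\|h\|_{K-K}\le C\|h\|_K$. For any symmetric convex body $D$,

$$\|\nabla^sh(x)\|_D\le C(1+|x|_D)^r\|h\|_D,\qquad 0\le s\le r.$$

**Proof.** We use the equivalence of norms on polynomials of degree at most $r$ in at most $r+1$ variables. For $x,x'\in K$, the polynomial $(a,b)\mapsto h(ax+bx')$ is bounded by $\|h\|_K$ on the triangle $a,b\ge0$, $a+b\le1$. Its absolute value at $(1,-1)$ is therefore at most $C\|h\|_K$.

For $y_0,\dots,y_s\in D$, the polynomial $t\mapsto h(\sum_lt_ly_l)$ is bounded by $\|h\|_D$ when $\sum_l|t_l|\le1$. So its coefficients are bounded by $C\|h\|_D$. Choose $y_0$ with $x=|x|_Dy_0$, and differentiate in $t_1,\dots,t_s$ at $(|x|_D,0,\dots,0)$. ∎

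We need three known results. The constants $C_0$ and $c_0$ in them are absolute.

**Fact 1** (Klartag (2023)). If $X$ has a log-concave density on $R^d$ and covariance $\Sigma$, then (2) holds with $\Theta=\Sigma$ and $\psi^2=C_0L$.

**Fact 2.** If $W$ has a centered log-concave density on $R^d$, and $G$ is centered normal with the same covariance, then for every norm

$$(C_0L^{c_0})^{-1}E\|G\|\le E\|W\|\le C_0L^{c_0}E\|G\|.$$

The upper bound follows from Eldan and Lehec (2014) together with Fact 1. The lower bound is due to Bizeul and Klartag (2025).

**Fact 3** (Borell (1974)). If $W$ is log-concave and $\|\cdot\|$ is a seminorm, then $(E\|W\|^p)^{1/p}\le C_0p\,E\|W\|$ for $p\ge1$. If $\|W\|\le1$ with probability at least $2/3$, then $E\|W\|\le C_0$.

For normal laws, Facts 1 and 2 hold with $L$ replaced by $1$. They are the only source of $L$ in Theorems 1 and 2, which justifies Remark 2.

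Now let $P\in\mathcal L(K)$ have covariance $\Sigma$, and let $D=K-K$. Since $K\subset D$, Fact 3 gives $E|X|_D^{4r}\le C$. Lemma 1 then shows that $\|\mathcal Sh\|_D\le C\|h\|_D$. By (7),

$$\|\mathcal S^{-1}h\|_D\le C\|h\|_D. \tag{10}$$

The next lemma says that a bounded form is nearly determined by its array from Section 3. For $s=1$ it is a version of the low $M^*$ estimate (Pajor and Tomczak-Jaegermann (1986)), and we use the standard symmetrization proof of that case (see Vershynin (2015)).

**Lemma 2.** There is a function $\Delta$ of $V_1,\dots,V_k$, with $E\Delta^2\le CL^{4c_0}/k$, that has the following property. If $A$ is an $s$-linear form with $s\le r$, $\|A\|_D\le2$ and

$$|A(\bar V_{j_1},\dots,\bar V_{j_s})|\le2/k\quad\text{for all }j_1,\dots,j_s\le k,$$

then $\|A\|_\Sigma\le\Delta$.

**Proof.** Regard $v\in R^d$ as a linear form, and put

$$\rho=\sup_{\|v\|_D\le1}\Big|\frac1k\sum_j|v\cdot V_j|-E|v\cdot V_1|\Big|,\qquad \tau^2=\frac1k\sum_j|V_j|_D^2.$$

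The $V_j$ are symmetric. Symmetrization and contraction (Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12)) therefore give

$$E\rho^4\le4^4E\Big|\frac1k\sum_jV_j\Big|_D^4.$$

The vectors $V_1$ and $k^{-1/2}\sum_jV_j$ are centered and log-concave, with the same covariance. Applying Fact 2 to each of them,

$$E\Big|k^{-1/2}\sum_jV_j\Big|_D\le C_0^2L^{2c_0}E|V_1|_D\le CL^{2c_0}.$$

By Fact 3, $E\rho^4\le CL^{8c_0}/k^2$. Also $E\tau^{4r}\le C$ by Jensen's inequality.

Fact 3 also gives $(v^T\Sigma v)^{1/2}\le CE|v\cdot V_1|$. Hence, for all $v$,

$$v^T\Sigma v\le C\Big(\frac1k\sum_j(v\cdot V_j)^2+\rho^2\|v\|_D^2\Big). \tag{11}$$

We apply (11) to one argument of $A$ at a time. Hold the $V_j$ fixed, and let $W_1,\dots,W_s$ be independent copies of $X-EX$. Define

$$a_l=k^{-l}\sum_{j_1,\dots,j_l}E_W\,A(V_{j_1},\dots,V_{j_l},W_{l+1},\dots,W_s)^2,\qquad 0\le l\le s.$$

Then $a_0=\|A\|_\Sigma^2$ and $a_s\le4\tau^{2s}/k^2$. Fix all arguments except the $(l+1)$th. The resulting linear form $v$ has $\|v\|_D$ at most twice the product of the $D$-norms of the fixed arguments. Using (11), averaging, and noting that $E|W_1|_D^2\le C$, we get

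$$a_l\le C(a_{l+1}+\rho^2\tau^{2l}).$$

So we may take $\Delta=C(1+\tau)^r(\rho+1/k)$. The bound on $E\Delta^2$ follows from the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 1.** Form the sets $\mathcal N_{s,k}$ from $2k$ independent draws from $P$. Let $g\in\mathcal P_r(K,B)$. We remove its terms from the highest degree downward.

Put $g_r=g$, so that $\|g_r\|_D\le CB$ by Lemma 1. Suppose that $g_s$ has degree at most $s$ and $\|g_s\|_D\le CB$. By Lemma 1, the constant form $F_s=\nabla^sg_s/s!$ satisfies $\|F_s\|_D\le b_s$, where $b_s/B>0$ depends only on $r$ and $s$. Choose $A_s\in\mathcal N_{s,k}$ whose array is within $2/k$ of that of $F_s/b_s$. Put

$$R_s=F_s-b_sA_s,\qquad e_s=\mathcal S^{-1}\hat R_s,\qquad g_{s-1}=g_s-b_s\hat A_s-e_s.$$

The terms of degree $s$ cancel, so $g_{s-1}$ has degree at most $s-1$. By (10), $\|e_s\|_D\le CB$, and hence $\|g_{s-1}\|_D\le CB$. The recursion ends with $g_{-1}=0$. Thus

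$$g=g^*+\sum_{s=0}^re_s,\qquad g^*=\sum_{s=0}^rb_s\hat A_s.$$

By (8), $E\nabla^je_s(X)$ equals $s!R_s$ for $j=s$ and vanishes for all other $j$. Fact 1, (9), and Lemma 2 applied to $R_s/b_s$ give

$$\|e_s\|_P\le(C_0L)^{s/2}s!\,\|R_s\|_\Sigma\le CBL^{r/2}\Delta.$$

Consequently, for all $g\in\mathcal P_r(K,B)$ simultaneously,

$$\|g-g^*\|_P^2\le CB^2L^r\Delta^2,\qquad \|g-g^*\|_D\le CB. \tag{12}$$

The $b_s$ do not depend on $g$, so there are at most $\prod_{s=0}^rk^{k^s}$ possible functions $g^*$. Choosing a realization with $\Delta^2\le E\Delta^2$ proves the theorem with $c=4c_0$. ∎

**Proof of Theorem 2.** Take $k=\lceil n^{1/(r+1)}/2\rceil$, which satisfies $2k\le n$. The function $g^*$ above depends only on $X_1,\dots,X_{2k}$. It belongs to a model of $\Gamma_1$ with $m_I+\lambda C_I\le Ck^r\log n$.

For $i\le2k$, the second bound in (12) and Lemma 1 give

$$E(g-g^*)^2(X_i)\le CB^2E(1+|X_i|_D)^{2r}\le CB^2.$$

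For $i>2k$, $X_i$ is independent of $g^*$ and the first bound in (12) applies. Therefore

$$E\|g-g^*\|_n^2\le CB^2\big(k/n+L^{r+c}/k\big).$$

Insert $\|f-g^*\|_n^2\le2\|f-g\|_n^2+2\|g-g^*\|_n^2$ in (3) and take expectations. Each of $1/k$, $k/n$ and $k^r/n$ is at most $Cn^{-1/(r+1)}$, so (4) follows. ∎

From now on $C$ may also depend on $\kappa$, and it is bounded by a power of $\kappa$ times a constant. Write $\Theta=(u_i\cdot u_j)$ with $|u_j|\le1$, and let $\mathbf e_j$ be the coordinate vectors.

**Fact 4** (Grothendieck's inequality; see Pisier (2012)). There is an absolute constant $K_G$ such that, for real integrable functions $\varphi_1,\dots,\varphi_d$ on any measure space,

$$\int\Big|\sum_j\varphi_ju_j\Big|\le K_G\max_{y\in Q}\int\Big|\sum_jy_j\varphi_j\Big|.$$

The next lemma belongs to the family of multilinear Grothendieck inequalities of Blei (1979) and Bombal, Pérez-García and Villanueva (2004). We include a proof for completeness.

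**Lemma 3.** Every $(s+1)$-linear form $A$ satisfies

$$\sum_i\|A(\mathbf e_i,\cdot,\dots,\cdot)\|_\Theta\le K_G^s\|A\|_Q.$$

In particular, $\|A\|_\Theta\le K_G^s\|A\|_Q$.

**Proof.** We first show that, for vectors $a_{ij}$ in a Euclidean space,

$$\sum_i\Big|\sum_ja_{ij}\otimes u_j\Big|\le K_G\max_{y\in Q}\sum_i\Big|\sum_jy_ja_{ij}\Big|. \tag{13}$$

Let $G$ be standard normal in that space. Apply Fact 4 to $\varphi_j(i,G)=a_{ij}\cdot G$, with counting measure in $i$. Since $E|a\cdot G|=\sqrt{2/\pi}\,|a|$, the right side of Fact 4 is $\sqrt{2/\pi}$ times the right side of (13). By Jensen's inequality, applied to the vector of absolute values of the coordinates, the left side is at least $\sqrt{2/\pi}$ times the left side of (13). This proves (13).

For $0\le l\le s$, let

$$\beta_l=\max_{y_{l+1},\dots,y_s\in Q}\sum_i\Big|\sum_{j_1,\dots,j_l}A(\mathbf e_i,\mathbf e_{j_1},\dots,\mathbf e_{j_l},y_{l+1},\dots,y_s)\,u_{j_1}\otimes\cdots\otimes u_{j_l}\Big|.$$

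Then $\beta_0=\|A\|_Q$, and (13) gives $\beta_{l+1}\le K_G\beta_l$. The sum to be bounded is $\beta_s$. The last assertion follows from the triangle inequality. ∎

**Lemma 4.** If $P\in\mathcal R_r(\kappa)$, then $\|E\nabla^sh(X)\|_Q\le C\|h\|_Q$ for $0\le s\le r$, and $\|h\|_P\le C\|h\|_Q$.

**Proof.** The design need not be supported in $Q$, so we first bound expectations. Let $M_q$ be the least constant with $|Eh(X)|\le M_q\|h\|_Q$ for all $h$ of degree at most $q$. Clearly $M_0=1$.

Let $A$ be a symmetric $q$-linear form with $1\le q\le r$ and $\|A\|_Q\le1$. Write $\hat A(x)=\sum_ix_ih_i(x)$, where $h_i(x)=A(\mathbf e_i,x,\dots,x)$. By (1), each coordinate of $X$ has second moment at most $2\kappa$. The Cauchy–Schwarz inequality and (1) then give

$$|E\hat A(X)|\le\sqrt2\,\kappa\sum_{s<q}\sum_i\|E\nabla^sh_i(X)\|_\Theta.$$

The form $(t,y_1,\dots,y_s)\mapsto\sum_it_i\,E\nabla^sh_i(X)(y_1,\dots,y_s)$ equals

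$$\frac{(q-1)!}{(q-1-s)!}\,EA(t,y_1,\dots,y_s,X,\dots,X).$$

Its $Q$-norm is at most $(q-1)!M_{q-1}$. Lemma 3 gives $|E\hat A(X)|\le CM_{q-1}$. Decomposing a general $h$ into homogeneous parts and using Lemma 1, we get $M_q\le CM_{q-1}$. Thus $M_r\le C$.

For $y_1,\dots,y_s\in Q$, the polynomial $x\mapsto\nabla^sh(x)(y_1,\dots,y_s)$ is bounded on $Q$ by $C\|h\|_Q$, by Lemma 1. This proves the first assertion. The second follows from (1) and Lemma 3. ∎

**Proof of Theorem 3.** Fix $1\le s\le r$ and let $T=T_s=E\nabla^sf(X)$. Write

$$\tilde T=\sum_{j_1,\dots,j_s}T_{j_1\dots j_s}\,u_{j_1}\otimes\cdots\otimes u_{j_s}=\sum_iu_i\otimes w_i.$$

By Lemmas 3 and 4, $\omega=\sum_i|w_i|\le CB$. If $\omega=0$, both approximations of $T$ below may be taken to be zero. Otherwise put $p_i=|w_i|/\omega$, and omit the indices with $p_i=0$ from the sum over $i$.

Let $\Pi$ be an orthogonal projection. Its actions on the $s$ tensor factors commute, and $\tilde T$ is symmetric. Hence

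$$|\tilde T-\Pi^{\otimes s}\tilde T|^2\le s\Big|\sum_i(I-\Pi)u_i\otimes w_i\Big|^2. \tag{14}$$

We make two choices of $\Pi$.

For the first we use Maurey's sampling argument (Pisier (1981)). Draw $k$ indices independently from $(p_i)$. The average of $u_i\otimes w_i/p_i$ over them has mean $\tilde T$ and mean square error at most $\omega^2/k$. Fix a draw with at most this error, let $J_s$ be its set of indices, and let $\Pi$ project onto the span of $\{u_i:i\in J_s\}$. Applied to the first factor, $I-\Pi$ annihilates the average. So the right side of (14) is at most $s\omega^2/k$. The tensor $\Pi^{\otimes s}\tilde T$ is a linear combination of products of the selected vectors. Symmetrizing its coefficients, we obtain a symmetric form $T_s'$, supported on $J_s^s$, with

$$\|T_s-T_s'\|_\Theta^2\le s\omega^2/k.$$

For the second choice, let $H$ be the matrix with columns $\sqrt{p_i}\,u_i$. Then

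$$\tilde T=(H\otimes I)F,\qquad F=\sum_i\mathbf e_i\otimes w_i/\sqrt{p_i},\qquad |F|=\omega.$$

Let $\Pi$ project onto the eigenspaces of $HH^T$ with eigenvalues at least $1/k$, and let $H^+$ be the Moore–Penrose inverse. In operator norm,

$$\|(I-\Pi)H\|\le k^{-1/2},\qquad\|H^+\Pi\|\le k^{1/2},\qquad\|H^+\Pi H\|\le1.$$

By the first bound, the right side of (14) is again at most $s\omega^2/k$. Put $\Lambda=(H^+\Pi)^{\otimes s}\tilde T$. Using the third bound on the first factor and the second bound on the others, we get $|\Lambda|\le k^{(s-1)/2}\omega$. Also $H^{\otimes s}\Lambda=\Pi^{\otimes s}\tilde T$. Therefore the symmetric form

$$(T_s'')_{j_1\dots j_s}=\Lambda_{j_1\dots j_s}\sqrt{p_{j_1}\cdots p_{j_s}}$$

satisfies $\|T_s-T_s''\|_\Theta^2\le s\omega^2/k$. By the Cauchy–Schwarz inequality, the absolute values of its entries sum to at most $k^{(s-1)/2}\omega$.

Finally put $T_0'=T_0''=Ef(X)$ and

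$$g'=\mathcal S^{-1}\sum_{s=0}^r\frac{\hat T_s'}{s!},\qquad g''=\mathcal S^{-1}\sum_{s=0}^r\frac{\hat T_s''}{s!}.$$

By (8), the mean derivatives of these polynomials are $T_s'$ and $T_s''$. The two error bounds follow from (1). The operator $\mathcal S$ introduces no new variables, so by (7) $g'$ depends only on those in $\bigcup_sJ_s$. By Lemma 4, the mixed moments of $X$ up to order $r$ are bounded by $C$. So $\mathcal S$, and hence $\mathcal S^{-1}$, has norm at most $C$ for the $\ell_1$ norm of coefficients. This gives the remaining assertion about $g''$. ∎

In the remaining proofs, constants may also depend on $B$ and $\sigma$.

**Proof of Theorem 4.** Apply Theorem 3 to $g$, and use the subset model containing $g'$ in (3). For every $k\ge1$,

$$E\,ASE(\hat f_{\Gamma_2})\le2\xi\|f-g\|_P^2+C\Big(\frac1k+\frac{k^r+kL}n\Big).$$

If $L\le n$, take $k=\lfloor\min(n^{1/(r+1)},\sqrt{n/L})\rfloor$. The model with all variables allows the last term to be replaced by $Cd^r/n$. The model with no variables allows it to be replaced by $C$, since $\|g\|_P\le CB$. Together these bounds give (5).

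For the lasso, write $|\theta|_1=\sum_a\|\phi_a\|_n|\theta_a|$. Given the design, the event

$$\Big|\frac1n\sum_i\epsilon_i\phi_a(X_i)\Big|\le\eta\|\phi_a\|_n\quad\text{for all }a$$

fails with probability at most $n^{-2}$. On this event, comparison of the criterion values gives, for every $\theta$,

$$ASE(\hat f_{\rm lasso})\le\|f-g_\theta\|_n^2+4\eta|\theta|_1.$$

Comparison with $\theta=0$ always gives $\|\hat f_{\rm lasso}-f\|_n\le\|f\|_n+2\|\epsilon\|_n$. By the Cauchy–Schwarz inequality, the complementary event contributes at most $C/n$ to the risk.

Take $g_\theta=g''$ from Theorem 3, and note that $E\|\phi_a\|_n\le\|\phi_a\|_P\le C$ by Lemma 4. The risk is then at most

$$C\big(1/k+\eta k^{(r-1)/2}+1/n\big).$$

If $\eta\le1$, choose $k=\lceil\eta^{-2/(r+1)}\rceil$. Otherwise use $\theta=0$. This proves (6). ∎

**Proof of Proposition 1.** Let $\hat f_i(x,y)$ be the $i$th fitted value when the $i$th observation is replaced by $(x,y)$. Define

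$$\tilde f(x)=\frac1n\sum_{i=1}^n\frac1{2\sigma}\int_{-\sigma}^\sigma\hat f_i(x,y)\,dy.$$

The function $\hat f_i$ is independent of $(X_i,Y_i)$. By Jensen's inequality,

$$E\|\tilde f-f\|_P^2\le\frac1n\sum_iE\,\frac1{2\sigma}\int_{-\sigma}^\sigma\big(\hat f_i(X_i,y)-f(X_i)\big)^2dy.$$

On $[-\sigma,\sigma]$, the conditional density of $Y_i$ given $X_i$ is at least $(2\pi\sigma^2)^{-1/2}e^{-(1+B/\sigma)^2/2}$. Bounding $1/(2\sigma)$ by a multiple of this density gives the result. ∎

**Proof of Theorem 5.** By Proposition 1 it suffices to treat $L^2(P)$ loss. We use a standard consequence of Fano's inequality and the two-point bound (Tsybakov (2009, Chapter 2)). Suppose a class is closed under multiplication by numbers in $[0,1]$ and contains $M\ge2$ functions whose pairwise squared distances lie in $[\delta,4\delta]$. Then its minimax risk is at least an absolute constant times

$$\min(\delta,\ \sigma^2\log M/n). \tag{15}$$

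A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{-1,1\}^N$. So a symmetric set containing at least half of $\{-1,1\}^N$ has a subset of size $M\ge\max(2,e^{N/8}/2)$ with pairwise Hamming distances at least $N/4$. In particular $\log M\ge N/16$.

For the first statement, let $r\le k\le d$ and $N=\binom kr$. For signs $\omega_J$, put

$$f_\omega(x)=\frac B{\sqrt{2N(k+2)}}\sum_{J\subset\{1,\dots,k\},\,|J|=r}\omega_J\prod_{j\in J}x_j.$$

The maximum of $|f_\omega|$ on $Q$ is attained at a vertex. By Hoeffding's inequality, it exceeds $B$ for at most a fraction $2^{k+1}e^{-(k+2)}\le1/2$ of the sign vectors. The monomials are orthogonal with squared norm $3^{-r}$. Thus (15) gives a lower bound of order $\min(1/k,k^r/n)$. With $k=\min\{d,\max(r,\lceil n^{1/(r+1)}\rceil)\}$, this is of order at least

$$\min(d^r/n,\ n^{-1/(r+1)}).$$

This proves the statement if $n$ is bounded or $\sqrt{L/n}\le n^{-1/(r+1)}$.

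Otherwise $L\ge n^{1/3}$, and for large $n$ the integer $k=\lceil\sqrt{n/L}\rceil$ satisfies $4k\le\sqrt d$. There are $M$ subsets of $\{1,\dots,d\}$ of size $k$, with pairwise symmetric differences of size at least $k/2$ and $\log M$ of order $kL$ (Massart (2007, Lemma 4.10)). Apply (15) to the corresponding functions $(B/k)\sum_{j\in J}x_j$. The resulting bound is of order $\min(1/k,kL/n)$, hence of order at least $\min(1,\sqrt{L/n})$. This proves the first statement.

For the second, let $z_1,\dots,z_d$ be the rows of a Hadamard matrix, and let $P$ be uniform on the points $\pm z_l$. It has mean zero and identity covariance. The functions

$$f_\omega(x)=\frac B{d^2}\sum_{l=1}^d\omega_l(z_l\cdot x)^2,\qquad\omega\in\{-1,1\}^d,$$

satisfy $|f_\omega(x)|\le B|x|^2/d\le B$ on $Q$, and $f_\omega(\pm z_l)=B\omega_l$. Apply (15) with $\delta=B^2$ and $\log M\ge d/16$. ∎

**Proof of Corollary 1.** Fix $r$. Each $f$ in the class is uniformly within $\gamma_r$ of a member of $\mathcal P_r(K,B+\gamma_r)$. The last term in (4) tends to zero, so the upper limit of the maximal risk is at most $2\xi\gamma_r^2$. Now let $r\to\infty$. ∎

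**Proof of Corollary 2.** We show that $\mathcal I_q(B)\subset\mathcal F(Q,\Upsilon,B)$ for a sequence $\Upsilon$ that does not depend on $d$.

Let $m\ge2$ and $x\in Q$. Let $\zeta_1,\dots,\zeta_d$ be independent, with $\zeta_j$ the average of $m$ independent signs of mean $x_j$. For $f\in\mathcal I_q(B)$, the Bernstein polynomial $g(x)=Ef(\zeta)$ has degree at most $qm$.

Put $a=m^{-1/3}$. By Chebyshev's inequality, the event $|\zeta_j-x_j|>a$ has probability $p_j\le a<1$. Let $\nu_j^1$ and $\nu_j^0$ be the laws of $\zeta_j$ conditioned on this event and on its complement, with $\nu_j^1=\nu_j^0$ if $p_j=0$. For $0\le t\le1$, define

$$\varphi(t)=\int f\,d\prod_j\Big\{\Big(1-\frac{tp_j}a\Big)\nu_j^0+\frac{tp_j}a\,\nu_j^1\Big\}.$$

Each component of $f$ involves at most $q$ variables, so $\varphi$ is a polynomial of degree at most $q$. It is bounded by $B$ on $[0,1]$, and Markov's inequality for polynomials gives $|\varphi'|\le2q^2B$ there. Since $\varphi(a)=g(x)$ and $|\varphi(0)-f(x)|\le Ba$,

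$$\|f-g\|_Q\le(1+2q^2)Bm^{-1/3}.$$

This proves the inclusion, and the first statement follows from Corollary 1.

For the second statement, the designs belong to $\mathcal R_r(\psi^{2r})$ for every $r$, and $\delta_r(n,d)\to0$ when $L=o(n)$. So the proof of Corollary 1 applies with (5) in place of (4). Conversely, the uniform design satisfies (2) with $\Theta=I$, and $\mathcal I_q(B)$ contains the $d$ functions $Bx_j$. By (15) and Proposition 1, the minimax risk is of order at least $\min(1,\log d/n)$. ∎
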